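# On Local External Regret: Infinite Planar Graphs Are Easier Than Finite Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Local external regret, introduced by Bowling and Zinkevich, compares each action of an online learner with one step toward a fixed target in a locality graph. The known guarantee depends on an admissible edge coloring. On infinite graphs it is never better than order $T^{2/3}$, and it can be as weak as $T/\log T$. We ask how much of this regret is unavoidable. We show that every infinite undirected planar graph with unit edge lengths admits regret $O(\sqrt{T\log T})$, with an absolute constant, whatever its degree, growth, or colorings. The proof rests on a new structural property of planar distances. We also give matching lower bounds. For bounded degree, the worst case is $\Theta(\sqrt{T\log T})$ over infinite planar graphs, $\Theta(T^{2/3})$ over finite planar graphs, and $\Theta(T/\log T)$ over all infinite graphs.

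## 1 Introduction

A learner with infinitely many actions and arbitrary utilities cannot compete with the best action in hindsight. Bowling and Zinkevich (2012) proposed to place a graph on the actions and to count regret only along its edges. Their *local external regret* lets the comparator name a target vertex and move each of the learner's actions one step toward it. To minimize this regret they group together edges that lead toward the same targets, and their bound depends on the number of groups. They close by asking which graphs need few groups.

We ask a different question: what makes a graph hard for local external regret, if any algorithm may be used? One might expect the difficulty to increase with the size of the graph and with the rate at which it branches. For planar graphs this is wrong. A finite binary tree can force regret of order $T^{2/3}$, while no infinite planar graph can force more than order $\sqrt{T\log T}$. An infinite graph lets the learner rotate among many separate neighborhoods. Planarity then ensures that every target looks like one of polynomially many representatives in all but a constant number of these neighborhoods.

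The table gives the worst-case minimax regret at horizon $T$. The graphs are undirected, have unit lengths, and have degree bounded by any fixed constant of at least 4. The upper bound in the last row is due to Bowling and Zinkevich. We prove the other five bounds.

| Graphs | Regret | Hard instance |
|---|---|---|
| Infinite planar | $\Theta(\sqrt{T\log T})$ | infinite strip of width $T^{1/4}$ |
| Finite planar | $\Theta(T^{2/3})$ | binary tree of depth $T^{1/3}$ |
| All infinite | $\Theta(T/\log T)$ | one fixed Cayley graph of degree 4 |

## 2 Background

Let $G=(V,E)$ be a connected simple undirected graph with at least three vertices and maximum degree $D<\infty$. Each edge may be used in both directions and has a length $c(i,j)=c(j,i)\in\{1,\dots,W\}$. *Unit lengths* means $W=1$. Write $d$ for shortest path distance. The edges leading toward a target $b\in V$ are
$$E^b=\{(i,j)\in E: d(i,b)=c(i,j)+d(j,b)\}.$$

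At time $t$ the learner chooses $a^t\in V$ and the adversary chooses $u^t:V\to[0,1]$. Both may randomize and may use the past, but neither sees the other's current choice. Define
$$g^t_b(a)=\frac1D\sum_{j:(a,j)\in E^b}\big(u^t(j)-u^t(a)\big),\qquad R^T_b=\sum_{t=1}^T g^t_b(a^t),$$
$$R^T_{\rm localexternal}=\sup_{b\in V}\,(R^T_b)^+ .$$
The *minimax regret* $\mathcal V_T(G)$ is the infimum over learners of the supremum over adversaries of $\mathbb E[R^T_{\rm localexternal}]$. The learner knows $G$ and $T$.

Let $P_b$ be the Markov kernel that follows each outgoing edge in $E^b$ with probability $1/D$ and otherwise stays put. Then $g^t_b=P_bu^t-u^t$. In particular, $|g^t_b|\le1$ and $|g^t_b-g^t_{b'}|\le 1$.

### 2.1 Known Bounds

An edge coloring is *admissible* if every $E^b$ is a union of color classes. Bowling and Zinkevich (2012) fix a root and a radius $L$ and obtain
$$\mathbb E[R^T_{\rm localexternal}]\le \frac{T}{L+1}+\sqrt{\frac{T|C_L|}{D}},\tag{1}$$
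where $C_L$ is the set of colors on edges that start within $L$ steps of the root. The edges of a shortest path must have distinct colors, so $|C_L|\ge L+1$ on every infinite graph. For fixed $D$, the right side of (1) is then $\Omega(T^{2/3})$.

Local external regret is a form of $\Phi$-regret, with deviations $\{P_b\}$. Finite classes of deviations are well understood (Blum and Mansour, 2007; Gordon et al., 2008). Infinite classes can be treated by sequential complexity (Rakhlin et al., 2011). Along an infinite path, however, the sets $E^b$ already behave like thresholds, which have infinite Littlestone dimension. Swap regret algorithms for large action spaces (Dagan et al., 2024; Peng and Rubinstein, 2024) need a number of rounds exponential in the inverse of the average regret. The lower bounds in those two papers concern global swap regret, and do not apply to the much weaker notion studied here.

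## 3 Targets and Profiles

Fix a reference vertex $o$ and put
$$f_b(x)=d(x,b)-d(o,b).$$
The *profile* of $b$ on a set $S$ is the restriction of $f_b$ to $S$. An edge $(i,j)$ lies in $E^b$ exactly when $f_b(i)-f_b(j)=c(i,j)$. So if $b$ and $b'$ have the same profile on $a$ and its neighbors, then $g^t_b(a)=g^t_{b'}(a)$.

We count profiles with the Sauer–Shelah lemma: a set system of VC dimension at most $k$ on $n$ points has at most $(n+1)^k$ sets. The dimension bound in the next lemma is Theorem 3 of Le and Wulff-Nilsen (2024), which builds on Chepoi et al. (2007) and Li and Parter (2019). We include a proof that also covers infinite graphs.

**Lemma 1.** *Suppose $G$ has no $K_q$ minor, and every vertex of $S$ is within integer distance $R$ of $o$. Then there are at most $(2R|S|+1)^{q-1}$ profiles on $S$.*

*Proof.* The profile of $b$ is determined by the set
$$X_b=\{(x,k)\in S\times\{-R,\dots,R-1\}: f_b(x)\le k\}.$$
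Suppose these sets shatter $(x_1,k_1),\dots,(x_q,k_q)$. Let $\delta_i(z)=d(z,x_i)-k_i$, so that $(x_i,k_i)\in X_b$ exactly when $\delta_i(b)\le d(o,b)$. Put a vertex $z$ in the cell $U_i$ if $i$ is the least index minimizing $\delta_i(z)$.

No difference $\delta_i-\delta_j$ increases along a shortest path to $x_i$. Hence a nonempty $U_i$ is connected and contains $x_i$. A target whose set contains only the $i$th of the $q$ pairs lies in $U_i$, so every cell is nonempty.

Now take a target $b$ whose set contains only the $i$th and $j$th pairs. It lies in one of those two cells, say $U_i$. Along a shortest path from $b$ to $x_j$ we have $\delta_j<\delta_l$ for all $l\notin\{i,j\}$. The path therefore stays in $U_i\cup U_j$, and these cells are adjacent. The cells form a $K_q$ minor, a contradiction. So the VC dimension is at most $q-1$. ∎

**Example 1 (Regular Tree).** In the infinite 3-regular tree, distinct directed edges lead toward distinct sets of targets. Thus $|C_L|\ge2^L$, and (1) gives only order $T/\log T$. Every vertex in a ball has its own profile on that ball, so the number of profiles is also exponential in the radius.

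**Example 2 (Lamplighter).** Let an action be a pair $(x,A)$, where $x$ is a vertex of the 3-regular tree and $A$ is a finite set of tree vertices. Think of $x$ as a cursor and of $A$ as the lit lamps. An edge of unit length either moves the cursor to a neighbor or toggles the lamp under it. This *lamplighter graph* is a Cayley graph of degree 4. A target can choose the state of each lamp independently, which will allow it to fit noise wherever the learner has been.

## 4 An Algorithm for Local External Regret

All our upper bounds use one algorithm. It runs exponential weights over finitely many targets, following Gordon et al. (2008). In place of a stationary distribution it uses a randomly stopped walk, which is the expected fixed point construction of Zhang et al. (2024). The algorithm and its analysis are standard. Our contribution is the choice of its inputs.

**Definition 1.** *Target weighting* takes a finite nonempty set $\mathcal B\subseteq V$, an integer $L\ge1$, and starting vertices $z^1,\dots,z^T$. It adds a dummy target $\bot$ with $P_\bot=I$, and sets $K=|\mathcal B|+1$ and $\eta=\sqrt{2\ln K/T}$. At time $t$ it forms probability weights $w^t_b\propto\exp(\eta R^{t-1}_b)$ on $\mathcal B\cup\{\bot\}$ and the kernel $\bar P_t=\sum_b w^t_bP_b$. It draws $\ell$ uniformly from $\{0,\dots,L-1\}$, runs $\bar P_t$ for $\ell$ steps from $z^t$, and plays the vertex reached.

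**Lemma 2.** *Target weighting satisfies*
$$\mathbb E\Big[\max_{b\in\mathcal B}(R^T_b)^+\Big]\le \frac TL+\sqrt{2T\ln(|\mathcal B|+1)}.$$

*Proof.* The exponential weights bound for gains in $[-1,1]$ (Cesa-Bianchi and Lugosi, 2006) gives, on every history,
$$\max_{b\in\mathcal B\cup\{\bot\}}R^T_b\le\sum_{t=1}^T(\bar P_tu^t-u^t)(a^t)+\frac{\ln K}{\eta}+\frac{\eta T}{2}.$$
Given the past and $u^t$, the expectation of the $t$th summand telescopes to $\frac1L(\bar P_t^{\,L}u^t-u^t)(z^t)\le\frac1L$. Finally, $R^T_\bot=0$ accounts for the positive part. ∎

Using a single starting vertex already gives a polynomial rate on any graph with an excluded minor.

**Theorem 1.** *If $G$ has unit lengths and no $K_q$ minor, then $\mathcal V_T(G)=O\big(T^{2/3}(q\ln D)^{1/3}\big)$.*

*Proof.* We may assume $T\ge q\ln D$, since regret is at most $T$. Let $L=\lceil (T/(q\ln D))^{1/3}\rceil$, and let $S$ be the ball of radius $L$ about $o$, so that $|S|\le D^{L+1}$. Start every walk at $o$, and let $\mathcal B$ contain one target for each profile on $S$.

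Each action and all its neighbors lie in $S$, so every target has the same regret as its representative. Lemma 1 gives $\ln(|\mathcal B|+1)=O(qL\ln D)$. Now apply Lemma 2. ∎

## 5 Exploiting Planarity

The rate $T^{2/3}$ comes from balancing $T/L$ against $\sqrt{TL}$. To approach $\sqrt T$ we need $L$ near $\sqrt T$ with far fewer than $2^L$ representatives. Example 1 shows that so few cannot cover the profiles on even one ball. We therefore use many balls, and allow a representative to be wrong on a few of them.

### 5.1 Profiles on Many Balls

**Definition 2.** For integers $m,r\ge1$, an *$(m,r)$-chain* is a shortest path $\gamma$ together with vertices $v_1,\dots,v_m$ in order along it. Consecutive $v_i$ must be more than $2r$ apart, and each must be more than $r$ from both ends of $\gamma$. Its *balls* are the disjoint sets $B_i=\{x:d(x,v_i)\le r\}$. We write $\Lambda$ for the length of $\gamma$, and take $o$ to be its first vertex.

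**Theorem 2.** *For every $(m,r)$-chain in a planar graph, $V$ can be partitioned into at most $\Lambda^{102}$ classes so that any two targets in one class have the same profile on $B_i$ for all but at most $156$ indices $i$.*

The proof is in Appendix A. Earlier bounds on planar distance profiles, including Lemma 1 and those of Sokołowski (2021), Joret and Rambaud (2023), and Kluk et al. (2025), are polynomial in the number of vertices observed. Here that number may be exponential in $r$. Allowing a constant number of exceptional balls removes it from the bound entirely.

In a tree the theorem is easy. Classify a target by its nearest vertex on $\gamma$. Two targets in one class can differ only on a ball containing that vertex. In a general planar graph, a target may instead be reached from every ball by a route that avoids $\gamma$.

To handle such routes, we first enlarge $\gamma$ to a small set $\Gamma$ that meets every shortest path visiting three balls. We then record one integer for each target, each ball, and each side of $\gamma$: the largest distance saved by not passing through $\Gamma$. Suppose two targets agree on $\Gamma$ and on these integers, yet differ on many balls. Their routes then leave one side of $\gamma$ in alternating order without meeting, which is impossible in the plane. The same obstruction limits the number of possible records. Non-crossing arguments of this kind for terminals on one face appear in Li and Parter (2019).

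### 5.2 The Regret Bound

**Theorem 3.** *Let $G$ be planar and contain a shortest path with at least $8WT$ edges. Then*
$$\mathcal V_T(G)\le 15\sqrt{T\ln(8W^2T)}+157\lceil\sqrt T\rceil .$$
*In particular, this holds for every infinite planar graph and every $T$.*

*Proof.* Put $m=L=\lceil\sqrt T\rceil$ and $r=WL$. Since $L^2\le2T$, we have $(2r+2)m\le8WT$. Take a shortest path $\gamma$ with exactly $(2r+2)m$ edges, and let $v_i$ be the vertex reached after $(2i-1)(r+1)$ of them. This is an $(m,r)$-chain with $\Lambda\le8W^2T$.

Let $\mathcal B$ contain one target from each class of Theorem 2. Run target weighting with starting vertices that cycle through $v_1,\dots,v_m$. Each starting vertex is used at most $L$ times.

When the walk starts at $v_i$, the action and all its neighbors lie in $B_i$. A target $b$ and its representative $b'$ therefore have equal gains in all but at most $156L$ rounds. So on every history, and for all $b$ at once,
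$$R^T_b\le R^T_{b'}+156L.$$
Lemma 2 now gives
$$\mathbb E[R^T_{\rm localexternal}]\le 156L+\frac TL+\sqrt{2T\ln(\Lambda^{102}+1)}\le157L+\sqrt{206\,T\ln\Lambda}.$$
Finally, an infinite connected graph of bounded degree has shortest paths with arbitrarily many edges. ∎

Local external regret is subadditive over blocks of time. On an infinite planar graph, doubling the horizon therefore gives the same rate without knowledge of $T$.

## 6 Lower Bounds

First, the exponent $1/2$ cannot be improved on any graph. Draw all utilities independently and uniformly from $\{0,1\}$. Each $R^t_b$ is then a martingale, and its increment has conditional variance at least $1/(2D^2)$ unless $a^t=b$. Among any two targets, one therefore has $\mathbb E[(R^T_b)^2]\ge T/(4D^2)$. Azuma's inequality gives $\mathbb E[(R^T_b)^4]=O(T^2)$, and Hölder's inequality gives
$$\mathbb E[(R^T_b)^+]=\tfrac12\mathbb E|R^T_b|\ge\frac{\mathbb E[(R^T_b)^2]^{3/2}}{2\,\mathbb E[(R^T_b)^4]^{1/2}}=\Omega(\sqrt T/D^3).$$

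The rest of this section shows that the logarithm in Theorem 3 is needed, as are its hypotheses.

### 6.1 Finite Graphs

**Theorem 4.** *Every graph with unit lengths, $N<\infty$ vertices, and diameter $h$ satisfies*
$$\min\left\{\frac{T}{512D^2h},\ \frac{\sqrt{T\ln(N/2)}}{16D}\right\}\le\mathcal V_T(G)\le\sqrt{2T\ln(N+1)} .$$

The proof is in Appendix B. The adversary maintains its own exponential weights on the targets. Where the targets mostly agree on a direction, a slope in the utility rewards them all. Where they disagree, noise separates them.

For bounded degree, the theorem gives $\mathcal V_T(G)=\Theta(\sqrt{T\log N})$ on *every* finite graph once $T\ge1024D^2h^2\ln N$. This is also the rate of global external regret with $N$ actions. The advantage of locality is therefore confined to shorter horizons.

**Corollary 1.** *For every $T$ there is a finite tree of maximum degree at most 3 with $\mathcal V_T=\Omega(T^{2/3})$, and an infinite planar graph of maximum degree 4 with $\mathcal V_T=\Omega(\sqrt{T\log T})$. Both have unit lengths.*

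*Proof.* The complete binary tree of depth $k=\lceil T^{1/3}\rceil$ has $h=2k$ and $\ln(N/2)=\Omega(k)$. Both terms of the minimum in Theorem 4 are $\Omega(T^{2/3})$.

On the path with $\lceil T^{1/4}\rceil+2$ vertices, Theorem 4 gives $\Omega(\sqrt{T\log T})$. Take the Cartesian product of this path with $\mathbb Z$, and use utilities that depend only on the path coordinate. Distances add over the two coordinates, and edges in the $\mathbb Z$ direction contribute nothing. Since $D$ rises from 2 to 4, the regret in the product is half the regret of the projected actions on the path. ∎

### 6.2 Infinite Graphs

**Theorem 5.** *On the lamplighter graph of Example 2,*
$$\mathcal V_T\ge \frac{T}{4(\log_2T+4)}\qquad\text{for every } T\ge1 .$$

The proof is in Appendix C. For the matching upper bound, give every edge its own color and take $L=\lfloor\frac12\log_DT\rfloor$ in (1). This gives $O(T/\log T)$ on every graph of bounded degree. Bowling and Zinkevich's bound for local swap regret has the same order. Thus, in the worst case, local external regret is no easier than that stronger notion.

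## 7 Conclusion

We determined the worst-case local external regret on infinite planar graphs, finite planar graphs, and general infinite graphs of bounded degree. Small admissible colorings are not necessary for fast rates. On an infinite planar graph, rotating among many neighborhoods brings the regret within a factor $\sqrt{\log T}$ of the best possible. This also shows a limit of the regret notion. The improvement comes from denying any single target a long stay near the learner, and need not come from finding better actions.

Several questions remain. Our constants are large, and we prove only that the representatives exist. Can they be found efficiently for implicitly described graphs? Does Theorem 3 extend to every excluded minor, or to arbitrary real edge lengths? The graphs in Corollary 1 depend on $T$. Is there one infinite planar graph on which the logarithm is needed for infinitely many horizons? Finally, Theorems 4 and 5 use adaptive adversaries. Do the same rates hold against oblivious ones?

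## References

- A. Blum and Y. Mansour (2007). From external to internal regret. *JMLR* 8.
- M. Bowling and M. Zinkevich (2012). On local regret. *ICML*. arXiv:1206.3318.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- V. Chepoi, B. Estellon, and Y. Vaxès (2007). Covering planar graphs with a fixed number of balls. *Discrete & Computational Geometry* 37.
- Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich (2024). From external to swap regret 2.0. *STOC*. arXiv:2310.19786.
- E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal (2016). Deterministic and probabilistic binary search in graphs. *STOC*.
- G. Gordon, A. Greenwald, and C. Marks (2008). No-regret learning in convex games. *ICML*.
- G. Joret and C. Rambaud (2023). Neighborhood complexity of planar graphs. arXiv:2302.12633.
- K. Kluk, M. Pilipczuk, M. Pilipczuk, and G. Stamoulis (2025). Faster diameter computation in graphs of bounded Euler genus. arXiv:2502.07501.
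- H. Le and C. Wulff-Nilsen (2024). VC set systems in minor-free (di)graphs and applications. *SODA*. arXiv:2304.01790.
- J. Li and M. Parter (2019). Planar diameter via metric compression. *STOC*.
- W. Parry (1992). Growth series of some wreath products. *Transactions of the AMS* 331.
- B. Peng and A. Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- A. Rakhlin, K. Sridharan, and A. Tewari (2011). Online learning: Beyond regret. *COLT*.
- M. Sokołowski (2021). Bounds on half graph orders in powers of sparse graphs. arXiv:2103.06218.
- B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm (2024). Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670.

## A Proof for Planar Graphs

The proof uses planarity twice beyond Lemma 1. The absence of a $K_{3,3}$ minor lets a small set block all shortest paths that visit three balls. The Jordan curve theorem then controls the shortest paths that remain.

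Fix a drawing of $G$ without crossings, and an $(m,r)$-chain. Definition 2 implies $\Lambda\ge2rm+2\ge4$. It also implies that every vertex in a ball is within $\Lambda$ of $o$, and that any two vertices in the union of the balls are less than $\Lambda$ apart.

**Lemma 3.** *At most $12r$ pairwise vertex-disjoint paths can each meet all of three given balls.*

*Proof.* Suppose there are more. Discard those containing one of the three centers, leaving at least $12r-2$. For each remaining path $Y$ and each center, fix a shortest path from the center to the vertex set of $Y$, and call it a *spoke* of $Y$. A spoke lies in the ball of its center, meets $Y$ only at its last vertex, and has at most $r-1$ interior vertices.

Say that two of the paths conflict if a spoke of one meets the other. The spokes of any one path meet at most $3(r-1)$ others, so the conflict graph has average degree at most $6(r-1)$. By Turán's theorem it has an independent set of size at least $(12r-2)/(6r-5)>2$.

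Choose three paths with no conflicts. For each center, take the union of its spokes to these paths, with their last vertices removed. The three resulting sets are connected and lie in different balls. Each is disjoint from the three paths and adjacent to all of them. This is a $K_{3,3}$ minor, a contradiction. ∎

**Lemma 4.** *There is a vertex set $\Gamma$ containing $\gamma$ such that*

*(a) every shortest path that avoids $\Gamma$ meets at most two balls, and*

*(b) there are at most $\Lambda^{24}$ profiles on $\Gamma$.*

*Proof.* For a triple of balls, call a shortest path a *transversal* if it meets all three and has both ends in their union. A transversal has length less than $\Lambda$, and so has at most $\Lambda$ vertices. For each triple choose a maximal family of vertex-disjoint transversals. Let $\Gamma$ consist of the vertices of $\gamma$ and of all the chosen transversals.

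A shortest path meeting three balls contains a transversal for that triple. By maximality it meets $\Gamma$. This proves (a).

By Lemma 3,
$$|\Gamma|\le\Lambda+1+\binom m3\cdot12r\Lambda\le\Lambda+1+\frac{\Lambda^4}{4}<\Lambda^4 .$$
Every vertex of $\Gamma$ is within $2\Lambda$ of $o$. Lemma 1 with $q=5$ bounds the number of profiles by $(4\Lambda|\Gamma|+1)^4\le\Lambda^{24}$. ∎

We next divide each ball into two sides. For $x\in B_i\setminus\gamma$, fix a shortest path from $x$ to $v_i$ and cut it at its first vertex on $\gamma$. Call the result the *stem* of $x$, and call its last vertex the *foot*. The stem lies in $B_i$, so the foot is not an end of $\gamma$. The last edge of the stem therefore reaches $\gamma$ from either the left or the right. This partitions $B_i\setminus\gamma$ into sets $H_i^{\rm left}$ and $H_i^{\rm right}$. Because $\gamma$ is a shortest path, feet in different balls occur along $\gamma$ in the order of their balls.

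Define the *saving* of target $b$ at vertex $x$ by
$$s_b(x)=\min_{p\in\Gamma}\big(d(x,p)+d(p,b)\big)-d(x,b).$$
It is a nonnegative integer with three properties.

- **(S1)** If $s_b(x)>0$, then every shortest path from $x$ to $b$ avoids $\Gamma$.
- **(S2)** If $x\in B_i$, then $s_b(x)\le2r$. To see this, take $p=v_i$.
- **(S3)** If $b$ and $b'$ have the same profile on $\Gamma$, then $f_b-f_{b'}=s_{b'}-s_b$. Indeed, $f_b(x)+s_b(x)=\min_{p\in\Gamma}(d(x,p)+f_b(p))$ depends only on that profile.

**Lemma 5.** *Let $b$ and $b'$ have the same profile on $\Gamma$, and let $\sigma$ be a side. There are no indices $i_1<\dots<i_{40}$ and vertices $x_k\in H^\sigma_{i_k}$ such that*
$$s_b(x_k)>s_{b'}(x_k)\ \text{ for odd }k,\qquad s_{b'}(x_k)\ge\max\{s_b(x_k),1\}\ \text{ for even }k .$$

*Proof.* Suppose there are, and by symmetry let $\sigma$ be the left side. Let $Y_k$ be a shortest path from $x_k$ to $b$ when $k$ is odd, and to $b'$ when $k$ is even. By (S1), every $Y_k$ avoids $\Gamma$. By Lemma 4(a), it meets at most one ball other than $B_{i_k}$.

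The function $f_b-f_{b'}$ does not increase along a shortest path to $b$, and does not decrease along a shortest path to $b'$. By (S3), it is therefore negative on every odd path and nonnegative on every even path. So no odd path meets an even path.

Choose $k_1,k_2,k_3,k_4$ independently and uniformly from
$$\{1,3,\dots,9\},\quad\{12,14,\dots,20\},\quad\{21,23,\dots,29\},\quad\{32,34,\dots,40\},$$
respectively. Given $k_j$, the probability that $Y_{k_j}$ meets one of the other three chosen balls is at most $1/5$. Since $4/5<1$, there is a choice in which none of the four paths meets the ball of another. Fix it, and let $p_1,p_2,p_3,p_4$ be the feet of $x_{k_1},\dots,x_{k_4}$. They occur in this order along $\gamma$.

The two odd paths together with their stems form a connected subgraph, since both paths end at $b$. So do the two even paths with their stems. These two subgraphs are disjoint. Odd and even paths are disjoint, and each stem lies in a ball that the other three stems and paths avoid. Both subgraphs meet $\gamma$ only at their feet.

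We thus have disjoint paths $Q$ from $p_1$ to $p_3$ and $Q'$ from $p_2$ to $p_4$. Both are internally disjoint from $\gamma$, and all four of their end edges lie on its left.

Consider the cycle that follows $\gamma$ from $p_1$ to $p_3$ and returns along $Q$. It separates the plane into a left region and a right region. At $p_3$ the cycle leaves $\gamma$ to the left, so the remainder of $\gamma$, including $p_4$, lies in the right region. But $Q'$ leaves $p_2$ into the left region and never meets the cycle again. This contradicts the Jordan curve theorem. ∎

We restate Theorem 2 from Section 5.1.

**Theorem 2.** *For every $(m,r)$-chain in a planar graph, $V$ can be partitioned into at most $\Lambda^{102}$ classes so that any two targets in one class have the same profile on $B_i$ for all but at most $156$ indices $i$.*

*Proof.* Let
$$\rho_b(i,\sigma)=\max_{x\in H_i^\sigma}s_b(x),$$
with value 0 if $H^\sigma_i$ is empty. By (S2) this lies in $\{0,\dots,2r\}$. Put two targets in the same class when they have the same profile on $\Gamma$ and the same function $\rho$.

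*Counting the classes.* Fix a profile on $\Gamma$ and a side $\sigma$. For targets with that profile, $\rho_b(\cdot,\sigma)$ is determined by the set
$$\{(i,\ell)\in\{1,\dots,m\}\times\{1,\dots,2r\}:\rho_b(i,\sigma)\ge\ell\}.$$
Suppose these sets shatter 40 pairs $(i_k,\ell_k)$. Two pairs with the same first coordinate cannot be shattered, so we may assume $i_1<\dots<i_{40}$. Take a target $b$ realizing exactly the odd pairs, and a target $b'$ realizing exactly the even pairs.

For odd $k$, let $x_k$ maximize $s_b$ on $H^\sigma_{i_k}$. Then $s_b(x_k)\ge\ell_k>s_{b'}(x_k)$. For even $k$, let $x_k$ maximize $s_{b'}$ there. Then $s_{b'}(x_k)\ge\ell_k>s_b(x_k)$. This contradicts Lemma 5.

The VC dimension is therefore at most 39, and there are at most $(2rm+1)^{39}\le\Lambda^{39}$ functions $\rho_b(\cdot,\sigma)$. Combining the two sides with Lemma 4(b) gives at most $\Lambda^{24+78}=\Lambda^{102}$ classes.

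*Counting the exceptions.* Let $b$ and $b'$ be in one class, and fix a side $\sigma$. Suppose that 40 sets $H^\sigma_{i_k}$, with $i_1<\dots<i_{40}$, each contain a vertex where $s_b>s_{b'}$. For each of them,
$$\rho_{b'}(i_k,\sigma)=\rho_b(i_k,\sigma)\ge1.$$
For odd $k$, let $x_k$ be such a vertex. For even $k$, let $x_k$ maximize $s_{b'}$ on $H^\sigma_{i_k}$, so that
$$s_{b'}(x_k)=\rho_b(i_k,\sigma)\ge\max\{s_b(x_k),1\}.$$
This again contradicts Lemma 5.

So at most 39 indices are affected for each side and each direction of the inequality. Outside at most $4\cdot39=156$ balls, $s_b=s_{b'}$ on both sides, and hence $f_b=f_{b'}$ there by (S3). The profiles also agree on $\gamma$, because $\gamma\subseteq\Gamma$. ∎

## B Proof for Finite Graphs

We use the potential function of exponential weights to prove a lower bound on regret. The utility slopes toward the vertices of smallest weighted average distance to the targets. The same average guides binary search in graphs (Emamjomeh-Zadeh et al., 2016).

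*Proof of Theorem 4.* The upper bound is Lemma 2 with $\mathcal B=V$ and $L\to\infty$. For the lower bound, set
$$\eta=\min\left\{\frac1{2h},\ 16D\sqrt{\frac{\ln(N/2)}T}\right\},\qquad\lambda=\frac{\eta}{128D},\qquad\Phi^t=\frac1\eta\ln\Big(\frac1N\sum_{b\in V}e^{\eta R^t_b}\Big).$$
At time $t$, form probability weights $w_b\propto\exp(\eta R^{t-1}_b)$. Call the round *active* if every $w_b\le1/2$.

In an inactive round the adversary plays $u^t=0$. The regrets do not change, so all later rounds are inactive too. In an active round it draws fresh independent uniform signs $\xi(x)$ and plays
$$u^t(x)=\frac12-\lambda\bar d(x)+\frac{\xi(x)}4,\qquad\text{where }\bar d(x)=\sum_bw_b\,d(x,b).$$
These utilities lie in $[0,1]$ because $\lambda h\le1/4$.

Consider an active round, and condition on the past and on $a^t=a$. For each neighbor $j$ of $a$, let $I_{bj}$ indicate that $(a,j)\in E^b$. Put
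$$p_j=\sum_bw_bI_{bj},\qquad \nu=\sum_jp_j(1-p_j).$$
Every target other than $a$ has an edge leading toward it from $a$, so $\sum_jp_j\ge1-w_a\ge1/2$. Write $g_b=g^t_b(a)$, $\bar g=\sum_bw_bg_b$, and $v=\sum_bw_b(g_b-\bar g)^2$.

Moving from $a$ to $j$ decreases the distance by 1 to targets of total weight $p_j$, and increases the other distances by at most 1. Thus $\bar d(a)-\bar d(j)\ge2p_j-1$, and
$$\mathbb E[\bar g]\ge\frac\lambda D\sum_jp_j(2p_j-1)\ge\frac\lambda D\Big(\frac12-2\nu\Big).\tag{2}$$
Next, $g_b-\bar g$ is an affine function of independent signs, in which $\xi(j)$ has coefficient $(I_{bj}-p_j)/(4D)$. Hence
$$\mathbb E[v]\ge\frac1{16D^2}\sum_bw_b\sum_j(I_{bj}-p_j)^2=\frac{\nu}{16D^2}.\tag{3}$$
We have $e^y\ge1+y+y^2/3$ for $y\ge-1$, and $\ln(1+z)\ge3z/4$ for $0\le z\le1/3$. Since $\eta|g_b-\bar g|\le1/2$,
$$\Phi^t-\Phi^{t-1}=\bar g+\frac1\eta\ln\sum_bw_be^{\eta(g_b-\bar g)}\ge\bar g+\frac{\eta v}4 .$$
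Substituting (2) and (3), the terms in $\nu$ cancel. Each active round therefore increases $\Phi$ by at least $\eta/(256D^2)$ in expectation.

Let $\alpha$ be the probability that all $T$ rounds are active. Since $\Phi^0=0$, we have $\mathbb E[\Phi^T]\ge\alpha T\eta/(256D^2)$. Always $\max_bR^T_b\ge\Phi^T$. If some round is inactive, then some final weight exceeds $1/2$, which gives $\max_bR^T_b\ge\Phi^T+\ln(N/2)/\eta$. Therefore
$$\mathbb E\Big[\max_bR^T_b\Big]\ge\alpha\,\frac{T\eta}{256D^2}+(1-\alpha)\,\frac{\ln(N/2)}\eta\ge\frac{T\eta}{256D^2},$$
where the last step uses $\eta^2\le256D^2\ln(N/2)/T$. Substituting $\eta$ proves the theorem. ∎

## C Proof for the Lamplighter Graph

The adversary uses noise against new cursor positions and a slope against old ones. A similar division appears in the adaptive swap regret lower bound of Dagan et al. (2024). Here a single target must collect both gains. We achieve this by lighting every lamp on a distant sphere, so that shortest paths move the cursor away from the root. Distances in lamplighter graphs are given by traveling salesman tours (Parry, 1992), and we verify the case we need.

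Root the tree at $x_0$, and write $|x|$ for depth. Let $\Sigma_n$ be the set of vertices of depth $n\ge1$, and let $e_n$ be the number of edges among the vertices of depth at most $n$.

**Lemma 6.** *Let $A$ and $Z$ be sets of vertices of depth less than $n$, and let $b=(x_0,Z\cup\Sigma_n)$. If $|x|<n$, the edges of $E^b$ leaving $(x,A)$ are the moves to the children of $x$, together with the toggle exactly when $x\in A\triangle Z$.*

*Proof.* We claim that for $|x|\le n$,
$$d\big((x,A),b\big)=2e_n-|x|+|A\triangle Z|+|\Sigma_n| .$$
Each lamp in $(A\triangle Z)\cup\Sigma_n$ must be toggled. The cursor must visit all of $\Sigma_n$, so it crosses each of the $e_n$ edges. It crosses those not on the path from $x$ to $x_0$ an even number of times. This proves the lower bound on the distance. Equality is attained by walking from $x$ to $x_0$ and touring each hanging subtree, down to depth $n$, along the way.

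The edges listed in the lemma are exactly those that reduce this expression by 1. ∎

*Proof of Theorem 5.* Write $a^t=(x^t,A^t)$. Let $S^t=\{x^1,\dots,x^{t-1}\}$ and $\tau=\log_2T+4$.

Consider the walk on the tree that always moves to a uniformly random child. Let $\psi^t(x)$ be its expected number of visits to $S^t$ when started at $x$, counting the start. After $k$ steps the walk is uniform on at least $2^k$ vertices, so
$$0\le\psi^t(x)\le\sum_{k\ge0}\min\{1,T2^{-k}\}\le\tau .$$
Moreover, $\psi^t(x)$ exceeds the average of $\psi^t$ over the children of $x$ by exactly $1(x\in S^t)$.

The adversary draws a fresh uniform sign $\xi^t$ and plays
$$u^t(x,A)=\frac12\Big(1-\frac{\psi^t(x)}\tau\Big)+\frac{1+\xi^t(-1)^{|A|}}4\in[0,1].$$
At $a^t$, the gains from moving to the two or three children sum to at least $1(x^t\in S^t)/\tau$. The gain from toggling is $\varepsilon^t/2$, where $\varepsilon^t=-\xi^t(-1)^{|A^t|}$. Given the past and $a^t$, the sign $\varepsilon^t$ is uniform.

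Build a set $Z\subseteq\{x^1,\dots,x^T\}$ as play proceeds. When $x^t\notin S^t$, decide permanently whether $x^t\in Z$, in such a way that $x^t\in A^t\triangle Z$ exactly when $\varepsilon^t=1$. After round $T$, choose $n$ larger than the depth of every $x^t$ and of every element of every $A^t$. Let $b=(x_0,Z\cup\Sigma_n)$. By Lemma 6, with $D=4$,
$$4R^T_b\ge\sum_{t=1}^T\left(\frac{1(x^t\in S^t)}\tau+\frac{\varepsilon^t}2\,1(x^t\in A^t\triangle Z)\right).$$

Condition the $t$th summand on the past and on $a^t$. If $x^t$ is new, its expectation is $1/4\ge1/\tau$. If $x^t$ is old, its membership in $Z$ was decided earlier, so the second term has mean zero and the expectation is $1/\tau$. Hence $\mathbb E[R^T_{\rm localexternal}]\ge T/(4\tau)$. ∎
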